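# AN ALMOST LINEAR TIME ITERATIVE METHOD FOR A CONTROL- AND STATE-CONSTRAINED POISSON PROBLEM ON THE SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study the finite-dimensional inclusion arising from an elliptic optimal control problem with a nonnegative state and a constant bound on the distributed control. For the Dirichlet Laplacian on the unit square and a uniform dyadic mesh with $N$ cells, we construct an iterative method that finds an admissible control within $\delta$ of the discrete optimum in $N^{1+o(1)}\log^{O(1)}(1/\delta)$ expected arithmetic operations. The implied constant is polynomial in the control cost, its reciprocal, and the ratio of the target norm to the control bound. Both constraints are kept exactly, and nothing is assumed about the active sets. For symmetric diagonally dominant M-matrices and control in the whole domain, we also prove a mesh-independent algebraic rate for the unregularized preconditioned Uzawa method.

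**2020 Mathematics Subject Classification:** 65K15, 65N30, 49M29, 65Y20.

**Keywords:** inclusion, state and control constraints, iterative methods, active sets, computational complexity.

## Introduction

Discretization turns an elliptic control problem with pointwise bounds on the state and the control into a large saddle-point inclusion. Laitinen, Lapin and Lapin [1] applied a preconditioned Uzawa method to it. Their Theorem 2.3 proves convergence for $0<\tau<2r/(k_f^2+r)$, where $r$ is the control cost and $k_f$ is a stability constant, but gives no rate. When the state constraint is replaced by a penalty with parameter $\varepsilon$, their Theorem 2.4 gives a contraction factor $1-O(r\varepsilon)$, which degenerates as $\varepsilon\to0$.

Accelerated dual methods [2] have sublinear rates that involve the norm of the multiplier. Iteration counts of active set methods can grow under mesh refinement [3], and the recent preconditioners of [4] concern regularized state constraints. The Schwarz method of [5] treats state constraints alone, with a rate depending on the ratio of the subdomain size to the mesh size. Nearly linear time is known for obstacle problems with graph Laplacians [6]. On a planar mesh with $N$ nodes, structured interior point methods need, up to logarithms, $N^2$ operations for convex programs [7] and $N^{3/2}$ for linear programs [8]. We know of no published high-accuracy bound below $N^{3/2}$ for the problem with both constraints.

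Our main result, Theorem 2.2, solves this problem to any accuracy $\delta$ in
$$\Lambda^C\,N\,2^{C\sqrt{\log N}}\log^C(1/\delta)$$
expected operations, where $\Lambda$ measures the data. The constraints are those of [1], but the operator is restricted to the Dirichlet Laplacian on a uniform dyadic mesh of the square, with control in the whole domain. Theorem 2.1 supplies a rate for the Uzawa method itself, on any mesh that gives a symmetric diagonally dominant M-matrix, again with control in the whole domain.

The main new observation is that the two constraints compete only on an essentially one-dimensional set, which a coarser mesh can locate. Where the state touches zero, its gradient vanishes. Where the control is near its bound, the Hessian of the state is not small. Because the state is bounded in $H^3$, both things can happen only on a thin set. We use this to construct a preconditioning problem of small treewidth and solve that problem by the algorithm of [7].

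Several ingredients are borrowed. The regularity estimate is a discrete relative of results in [9, 10], and the flatness argument resembles the treatment of singular points in obstacle problems [11]. The preconditioner draws on fictitious spaces [12], constraint decomposition [13], partitions of unity [14], multipole expansions [15] and nested dissection [16]. Comparison with a smoothed minimizer, used in Theorem 2.1, appears in [17, 18].

Throughout, $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. We count exact real operations, including elementary functions, at unit cost.

## 1. Iterative solution of an inclusion in an enlarged space

### 1.1. The method and its rate of convergence

Consider the inclusion $\partial\Phi(u)\ni0$ in $\mathbb R^n$, where
$$\Phi(u)=\Phi_0(u)+\sum_i g_i(t_i(u)).\tag{1.1}$$
The $t_i$ are linear forms. The $g_i:\mathbb R\to\mathbb R$ are convex and Lipschitz, and $\Gamma$ is the sum of their Lipschitz constants. For some Hilbert norm $\|\cdot\|_B$ and $0<\alpha\le\beta$, we assume
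$$\tfrac\alpha2\|v\|_B^2\le\Phi_0(u+v)-\Phi_0(u)-(\nabla\Phi_0(u),v)\le\tfrac\beta2\|v\|_B^2.\tag{1.2}$$
Denote the unique solution by $u^*$.

A *$(\kappa,\eta)$-lifting*, with $\kappa\ge1$, consists of a Euclidean space $(Z,|\cdot|)$, a linear map $R:Z\to\mathbb R^n$, and linear forms $t_{ij}$ on $Z$, called *copies* of $t_i$. The copies have weights $\omega_{ij}\ge0$ with $\sum_j\omega_{ij}=1$. We require two properties.

**(L1)** For all $z$ and $i$, we have $\|Rz\|_B\le|z|$ and $\big|t_i(Rz)-\sum_j\omega_{ij}t_{ij}(z)\big|\le\eta|z|$.

**(L2)** Every $v$ can be written as $Rz$ with $|z|\le\kappa\|v\|_B$ and $|t_{ij}(z)-t_i(v)|\le\eta\|v\|_B$ for all $i,j$.

Define
$$\mathcal M(u;z)=\Phi_0(u)+(\nabla\Phi_0(u),Rz)+\beta|z|^2+\sum_{i,j}\omega_{ij}\,g_i\big(t_i(u)+t_{ij}(z)\big).$$
The iterative method is
$$u^{k+1}=u^k+Rz^k,\qquad \mathcal M(u^k;z^k)\le\min_z\mathcal M(u^k;z)+\varepsilon.\tag{1.3}$$
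For the trivial lifting $R=I$ and $\varepsilon=0$, this is method (1.21) of [1].

**Theorem 1.1.** *Let (1.2), (L1) and (L2) hold, and put $s=\alpha/(4\beta\kappa^2)$. Then*
$$\Phi(u^k)-\Phi(u^*)\le(1-s)^k\big(\Phi(u^0)-\Phi(u^*)\big)+s^{-1}\big(\varepsilon+\Gamma^2\eta^2/\alpha\big).$$

*Proof.* By (1.2), (L1) and Jensen's inequality,
$$\Phi(u+Rz)\le\mathcal M(u;z)-\tfrac\beta2|z|^2+\Gamma\eta|z|\le\mathcal M(u;z)+\frac{\Gamma^2\eta^2}{2\beta}.$$
Put $d=u^*-u$ and choose $z$ by (L2) for $v=sd$. Convexity of the $g_i$ and (1.2) give
$$\mathcal M(u;z)\le(1-s)\Phi(u)+s\Phi(u^*)+\big(\beta\kappa^2s^2-\tfrac{s\alpha}2\big)\|d\|_B^2+s\Gamma\eta\|d\|_B.$$
The last two terms sum to at most $s\Gamma^2\eta^2/\alpha$. Hence each step multiplies the error in $\Phi$ by at most $1-s$ and adds at most $\varepsilon+\Gamma^2\eta^2/\alpha$. □

### 1.2. Solution of the auxiliary problem

A *tree decomposition* of a graph is a tree of vertex sets, called bags. Every edge lies in some bag, and the bags containing any given vertex form a nonempty subtree.

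We use the following result of Dong, Lee and Ye [7, Theorem 1.3]. Consider
$$\min\{(c,x):\ \mathcal Ax=b,\ x\in X=X_1\times\dots\times X_l\},$$
where $\mathcal A$ has $n$ columns and full row rank. The $X_i$ are convex sets of bounded dimension with constant-time membership tests, each given with the centre of a ball of radius $\rho$ contained in it. Suppose $X$ has diameter $\rho_1$ and contains a ball of radius $\rho$ centred at a solution of $\mathcal Ax=b$. Join two rows of $\mathcal A$ if both are nonzero in the same block of columns. Given a tree decomposition of this graph with bags of size at most $w$, one can find a feasible point with objective error at most $\epsilon\|c\|\rho_1$, $0<\epsilon\le1/2$, in expected time
$$\widetilde O\big(nw^2\log(\rho_1/\rho)\log(\rho_1/(\rho\epsilon))\big).$$
Here $\widetilde O$ hides polylogarithmic factors.

**Lemma 1.1.** *Let $\Psi(z)=\sum_j\gamma_j(d_j(z))$, where the $d_j$ are linear forms and*
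$$\gamma_j(t)=a_jt^2+b_jt+c_j\operatorname{dist}(t,I_j),$$
*with $a_j,c_j\ge0$ and closed intervals $I_j$. Suppose that all coefficients, all finite endpoints and the coordinates of some minimizer are bounded in modulus by $T\ge2$. Join each form to the coordinates on which it depends. Given a tree decomposition of this graph with $S$ bags of size at most $w$, we can minimize $\Psi$ to within $\varepsilon\in(0,1)$ in $S\,(2w\log(2ST/\varepsilon))^C$ expected operations.*

*Proof.* Root the tree and make it binary by duplicating bags. Assign each nonzero coefficient of a form to one bag containing both the form and the coordinate.

In each bag, introduce a variable for every coordinate and every form in it. A coordinate variable is required to equal its counterpart in the parent bag, if there is one. A form variable is required to equal the sum of its counterparts in the children and of the terms assigned to the bag. These equations are triangular, hence independent. The topmost variable $\sigma_j$ of the form $d_j$ equals $d_j(z)$.

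A variable of a bag occurs only in equations of that bag, its parent and its children. These groups of equations therefore give a tree decomposition of the row graph with bags of size at most $4w$.

Restrict all variables to $[-T_1,T_1]$, where $T_1=SwT^2$. Pair $\sigma_j$ with a variable $\tau_j$ satisfying $\gamma_j(\sigma_j)\le\tau_j\le T_2$, where $T_2=2+\max_j\max_{|t|\le T_1}\gamma_j(t)$, and minimize $\sum_j\tau_j$. The point with all $\tau_j=T_2-1$ and all other variables zero solves the equations and is the centre of a unit ball in $X$. The diameter of $X$ is at most $(SwT)^C$, so the cited theorem applies. □

## 2. Iterative solution of the control- and state-constrained problem

### 2.1. The discrete problem and its multipliers

Let $L$ be the stiffness matrix and $M$ the positive diagonal mass matrix. We assume that
$$L=L^T>0,\qquad L_{ij}\le0\ \ (i\ne j),\qquad \textstyle\sum_jL_{ij}\ge0.\tag{2.1}$$
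Put $A=M^{-1}L$, $(u,v)=u^TMv$, $\|v\|^2=(v,v)$ and $\|v\|_j=\|A^{j/2}v\|$. Let $k_f\ge\|A^{-1}\|$. With control in the whole domain, the problem of [1] is
$$\min\Big\{J(y,f)=\tfrac12\|y-y_d\|^2+\tfrac r2\|f\|^2:\ Ay=f,\ y\ge0,\ |f|\le f_d\Big\}.\tag{2.2}$$
From now on $(y,f)$ is its unique solution. After dividing by $f_d$, we may take $f_d=1$. Write $[q]$ for the nodewise projection of $q$ onto $[-1,1]$.

**Lemma 2.1.** *There are vectors $q$ and $\mu$ such that*
$$f=[q],\qquad rAq=y_d-y+\mu,\qquad \mu\ge0,\qquad(\mu,y)=0.\tag{2.3}$$
*Moreover, $q\le0$ wherever $\mu>0$, and*
$$\|y-y_d\|\le\|y_d\|,\qquad\|f\|_1\le\|q\|_1\le k_f^{1/2}\|y_d\|/r.\tag{2.4}$$

*Proof.* The constraints are polyhedral, so multipliers exist. If $\nu$ is the multiplier of the control constraint, then $q=f+\nu/r$ satisfies (2.3). Comparison with the admissible pair $(0,0)$ gives the first bound in (2.4).

If $\mu_i>0$, then $y_i=0$. By (2.1), $f_i=(Ay)_i\le0$, and so $q_i\le0$. Consequently,
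$$r\|q\|_1^2\le(y_d-y,q)\le k_f^{1/2}\|y_d\|\,\|q\|_1.$$
Finally, $\|v\|_1^2$ is a nonnegative combination of the squares $(v_i-v_j)^2$ and $v_i^2$. The projection increases none of them. □

### 2.2. Rate of convergence of the Uzawa method

In terms of $w=A\lambda$, method (2.26) of [1], started from zero, reads
$$y^k=(y_d+w^k)^+,\qquad f^k=[-A^{-1}w^k/r],\qquad w^{k+1}=w^k-\tau(y^k-A^{-1}f^k).$$

**Theorem 2.1.** *Let (2.1) hold and $0<\tau<2r/(k_f^2+r)$. Then, for $k\ge1$,*
$$\|y^k-y\|^2+r\|f^k-f\|^2\le c\,\|y_d\|^2k^{-1/2},$$
*where $c$ depends only on $\tau$, $r$ and $k_f$.*

*Proof.* The method is gradient descent for the convex function
$$D(w)=\max_{v\ge0,\ |g|\le1}\big\{(w,v-A^{-1}g)-J(v,g)\big\},$$
whose gradient has Lipschitz constant at most $b=1+k_f^2/r$. By (2.3), $w^*=y-y_d-\mu$ is a minimizer and $D(w^*)=-J(y,f)$. Thus $D(0)-D(w^*)\le\|y_d\|^2/2$. By strong concavity in $(v,g)$, the error to be estimated is at most $2(D(w^k)-D(w^*))$.

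For every $w$ we have
$$\|w^{j+1}-w\|^2\le\|w^j-w\|^2-2\tau\big(D(w^j)-D(w)\big)+\tau^2\|\nabla D(w^j)\|^2,$$
$$\tau(1-\tau b/2)\|\nabla D(w^j)\|^2\le D(w^j)-D(w^{j+1}).$$
Summation gives
$$D(w^k)-D(w)\le\frac{\|w\|^2}{2\tau k}+\frac{\|y_d\|^2}{2(2-\tau b)k}.\tag{2.5}$$

Take $w=y-y_d-\mu_t$, where $\mu_t=(I+tA)^{-1}\mu\ge0$. Lemma 2.1 gives $\|\mu\|_{-1}\le a:=2k_f^{1/2}\|y_d\|$. Hence $\|\mu_t\|_{-1}\le a$ and $\|\mu_t\|^2\le a^2/(4t)$. Since $(y-\mu_t)^+\le y$ and $-A^{-1}w=rq-t\mu_t$,
$$D(w)-D(w^*)\le-t(f,\mu_t)+\frac{t^2}{2r}\|\mu_t\|^2\le\frac{ta^2}r.$$
Now put $t=k^{-1/2}$ in (2.5). □

### 2.3. Location of the active sets from a coarser mesh

In the rest of Section 2, $\Omega=(0,1)^2$, the mesh step $h$ is a negative power of two, and $N=h^{-2}$. The operator $A$ is the five-point Dirichlet Laplacian and $M=h^2I$. This is the scheme of [1] for $-\Delta$ on the standard uniform triangulation, and we can take $k_f=1$. Put
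$$\Lambda=2+r+r^{-1}+\|y_d\|/f_d.$$

Extend grid functions by odd reflection to the torus $\mathbb T=(h\mathbb Z/2\mathbb Z)^2$. This multiplies norms by two. We also consider functions on $\mathbb T$ that are not odd. When derivatives are taken, a grid function is identified with its trigonometric interpolant. For $j=1,2,3$, the seminorms $\|\nabla^jv\|_{L^2}$ and $\|v\|_j$ are then equivalent.

Bars will mark quantities on the mesh of step $2h$. Define
$$(Pv)(x)=\sum_{\bar x}\theta(x-\bar x)v(\bar x),$$
where $\theta$ is the tensor square of the mask $(1,4,6,4,1)/8$. Both $P$ and its adjoint $P^*$ form convex combinations of nodal values, and they have norm at most one. They preserve oddness. Since the mask extends only two fine steps, they also preserve nonnegativity in $\Omega$.

**Lemma 2.2.** *Let $(\bar y,\bar f)$ solve (2.2) on the mesh of step $2h$ with target $P^*y_d$. Then $\|f-P\bar f\|\lesssim\Lambda^2h$.*

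*Proof.* The map $P$ sends the coarse Fourier mode of frequency $\xi$, $|\xi_i|\le\pi/(2h)$, to a combination of the four fine modes $\xi'\equiv\xi\pmod{\pi/h}$. The coefficients are $\prod_i\cos^4(h\xi_i'/2)$.

For $\xi'=\xi$, the coefficient is $1+O(h^2|\xi|^2)$, and the eigenvalues of $A$ and $\bar A$ differ by $O(h^2|\xi|^4)$. For $\xi'\ne\xi$, the coefficient is $O(h^4|\xi|^4)$, and the eigenvalue of $A$ is comparable to $h^{-2}$. Therefore $\mathcal E=AP-P\bar A$ satisfies
$$|(\mathcal Ev,w)|\lesssim h^2\min\{\|v\|_3\|w\|_1,\ \|v\|_1\|w\|_3\},\qquad\text{and}\qquad\|(I-PP^*)w\|\lesssim h^2\|w\|_2.\tag{2.6}$$

Jensen's inequality and $([a]-[b])^2\le(a-b)([a]-[b])$ give
$$\begin{aligned}\|f-P\bar f\|^2&\le h^2\sum_{x,\bar x}\theta(x-\bar x)\big(q(x)-\bar q(\bar x)\big)\big(f(x)-\bar f(\bar x)\big)\\&=(q,f-P\bar f)+(\bar q,\bar f-P^*f)\\&=(Aq,y-P\bar y)+(\bar A\bar q,\bar y-P^*y)+(\mathcal E\bar y,q)-(\mathcal E\bar q,y).\end{aligned}$$
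The last two terms are $O(\Lambda^4h^2)$ by (2.4) and (2.6), since $\|y\|_3=\|f\|_1$. By (2.3) and the nonnegativity of $P\bar y$ and $P^*y$ in $\Omega$, the sum of the first two terms is at most
$$r^{-1}\big\{(y_d-y,y-P\bar y)+(P^*y_d-\bar y,\bar y-P^*y)\big\}\le r^{-1}\big(y_d,(I-PP^*)y\big)\lesssim\Lambda^4h^2.\qquad\square$$

Let $C_1$ be an absolute constant exceeding the constant of Lemma 2.2 by at least two. Fix a power of two
$$K\ge C_0\Lambda^{10}2^{\sqrt{\log_2N}},\tag{2.7}$$
where $C_0$ is a sufficiently large absolute constant. Put $k_0=\lceil\log(1/h)/\log K\rceil$. Then $\log N$ is at most a small multiple of $K$, and any fixed constant raised to the power $k_0$ is at most $K^C$.

Until Theorem 2.2, assume that $h<1/K$ and that we know an odd function $\tilde f$ with
$$\|\tilde f-f\|\le C_1\Lambda^2h.\tag{2.8}$$
Let $\tilde y$ be the odd solution of $A\tilde y=\tilde f$. Define two sets of nodes:
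$$Y=\{x:\ |\tilde y(x')-\tilde y(x)|\le Kh^2\text{ for all four neighbours }x'\text{ of }x\},$$
$$F=\{x:\ |\tilde f(x')|\ge\tfrac12\text{ for some node }x'\text{ with }|x'-x|_\infty\le Kh\}.$$
Let $I_x=[0,\infty)$ in $\Omega$, extend these intervals by odd reflection, and put $I_x=\mathbb R$ on the reflection lines. With $W=9\Lambda h^{-3}$, define, for all grid functions $v$ on $\mathbb T$,
$$\Phi(v)=J(v,Av)+Wh^2\sum_{x\in Y}\operatorname{dist}(v(x),I_x)+Wh^2\sum_{x\in F}\operatorname{dist}\big(Av(x),[-1,1]\big).\tag{2.9}$$

**Lemma 2.3.** *We have $\mu=0$ outside $Y$ and $|q|\le1$ outside $F$. The odd extension of $y$ is the unique minimizer of $\Phi$.*

*Proof.* By symmetry it suffices to consider $x\in\Omega$. Suppose $\mu(x)>0$. Then $y(x)=0$, and the four neighbouring values are nonnegative with sum $-h^2f(x)\le h^2$. The Cauchy–Schwarz inequality for Fourier coefficients bounds the differences of $y-\tilde y$ at neighbouring nodes by
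$$Ch\sqrt{\log N}\,\|f-\tilde f\|\lesssim\Lambda^2h^2\sqrt{\log N}.$$
Thus $x\in Y$ by (2.7).

Suppose $\pm q(x)>1$. By (2.8), $|f-\tilde f|>1/4$ at no more than $n_0=\lceil16C_1^2\Lambda^4\rceil$ nodes. Let $\Sigma\subset\Omega$ be the connected component of $\{\pm q>3/4\}$ containing $x$. For either sign, Lemma 2.1 gives
$$A(\pm q)\le|y_d-y|/r\le\Lambda^2/h\quad\text{on }\Sigma.$$
Indeed, $\mu$ vanishes on $\Sigma$ for the upper sign, and it contributes a nonpositive term for the lower sign.

If $\Sigma$ had at most $n_0$ nodes, the maximum principle with the barrier
$$x'\mapsto\tfrac34+\frac{\Lambda^2}{2h}\big(n_0^2h^2-(x_1'-x_1)^2\big)$$
would give $\pm q(x)\le\frac34+\frac12\Lambda^2n_0^2h<1$. Hence $\Sigma$ contains $n_0+1$ nodes within $n_0\le K$ steps of $x$. At one of them $|\tilde f|\ge1/2$, so $x\in F$.

The multipliers $\mu$ and $\nu=r(q-f)$ are therefore supported in $Y$ and $F$, respectively. By (2.3) and (2.4), they are bounded in modulus by $W$. Thus the equation
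$$y-y_d+rAf+A\nu-\mu=0,$$
which holds on all of $\mathbb T$, says that $0\in\partial\Phi(y)$. Uniqueness follows from strong convexity. □

### 2.4. The set on which the constraints interact

Attach to each node the cell of side $h$ centred at it. Divide the torus into squares of side $1/64$ made of cells. These squares and their successive quarters, down to single cells, are called *dyadic*. Write $\ell_Q$ for the side of $Q$ and $tQ$ for the open concentric square of side $t\ell_Q$. For grid functions, $tQ$ means the set of its nodes. The neighbours of nodes of $2Q$ lie in $3Q$.

Call $Q$ *mixed* if $20Q$ meets both $Y$ and $F$. Ancestors of mixed squares are mixed. Starting from the largest squares, subdivide every mixed square of side greater than $h$. The resulting partition $\mathcal W$ has two properties.

**(W1)** If $Q,Q'\in\mathcal W$ and $3Q\cap3Q'\ne\emptyset$, then $\ell_Q\le2\ell_{Q'}$.

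Otherwise $20Q$ would contain the 20-fold enlargement of the mixed parent of $Q'$, and $Q$ would have been subdivided. In particular, each $3Q$ meets a bounded number of other such squares.

**(W2)** If $Q,Q'\in\mathcal W$ and $3Q$ meets both $F$ and $Q'$, then either $3Q'\cap Y=\emptyset$ or $Q'$ is a single cell.

This holds because (W1) implies $3Q\subset20Q'$.

**Lemma 2.4.** *For every dyadic square $U$,*
$$\sum_{Q\in\mathcal W,\ Q\subset U}\ell_Q\le K^C\ell_U.$$

*Proof.* By (2.4), (2.8) and the inverse inequality,
$$\|\nabla^3\tilde y\|_{L^2}\lesssim\|\tilde f\|_1\lesssim\Lambda^2\le K.$$
Call a dyadic square $Q$ *good* if $E=\|\nabla^3\tilde y\|_{L^2(40Q)}\le1/K$. For each side length, at most $CK^4$ squares are not good.

Let $Q$ be good and mixed, with side $\ell\ge K^2h$. The Bramble–Hilbert lemma and the planar embedding $H^3\subset C^1$ give a quadratic polynomial $p$ such that
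$$|\tilde y-p|\lesssim\ell^2E,\qquad|\nabla(\tilde y-p)|\lesssim\ell E\qquad\text{on }40Q.$$
There is a node $x'\in22Q$ with $|\tilde f(x')|\ge1/2$. Take the corresponding quadratic approximations on the squares centred at $x'$ with half-sides $h,2h,\dots,\ell$. Consecutive Hessians differ by $O(E)$, and the last differs from that of $p$ by $O(E)$. The Laplacian of the first approximation is $-A\tilde y(x')+O(E)$, since the five-point formula is exact for quadratics. Hence
$$|\tilde f(x')+\Delta p|\lesssim E\log N.$$
By (2.7), it follows that $|\Delta p|\ge1/4$.

Central differences are also exact for $p$. Therefore, at every $x\in Y\cap20Q$,
$$|\nabla p(x)|\lesssim Kh+\ell E\lesssim\ell/K.$$
One of the affine functions $\partial_1p,\partial_2p$ has slope at least $1/8$. So $Y\cap20Q$ lies in a strip of width $C\ell/K$, and $Q$ contains at most $CK$ mixed squares of side $\ell/K$.

Let $n_j$ be the number of mixed squares of side $\ell_UK^{-j}$ in $U$. We have proved
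$$n_{j+1}\le CKn_j+CK^6\qquad\text{when }\ell_UK^{-j}\ge K^2h.$$
Thus $n_j\le(CK)^jK^6\le K^{j+C}$ whenever $\ell_UK^{-j}\ge Kh$ or $j=0$.

Given a dyadic length $\ell\in[h,\ell_U]$, take the largest $j$ for which $\ell_UK^{-j}\ge\max\{\ell,Kh\}$, or $j=0$ if there is none. Then $\ell\le\ell_UK^{-j}\le K^2\ell$. Hence $U$ contains at most $K^4n_j\le K^C\ell_U/\ell$ mixed squares of side $\ell$. Every $Q\in\mathcal W$ properly contained in $U$ has a mixed parent in $U$. Summation over the $O(\log N)$ side lengths finishes the proof. □

### 2.5. Construction of the preconditioner

The function (2.9) has the form (1.1), with
$$\|v\|_B^2=\|v\|^2+\|Av\|^2,\qquad\alpha=\min\{1,r\},\qquad\beta=\max\{1,r\}.$$
Its linear forms are $v(x)$ for $x\in Y$ and $Av(x)$ for $x\in F$. Fix $0<\zeta\le N^{-C_2}$, with $C_2$ sufficiently large, and put $m=\lceil C\log(1/\zeta)\rceil$.

**Local spaces.** Let $Q\in\mathcal W$. Write $\partial_Q$ for the set of nodes outside $3Q$ that have a neighbour in $3Q$. Let $G_Qg$ be the function that vanishes outside $3Q$ and satisfies $AG_Qg=g$ on $3Q$. Call $w$ harmonic if $Aw=0$ on $3Q$.

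Put $n=3\ell_Q/h+1$. Expanding the boundary values in sines writes a harmonic function as a combination of the modes
$$\sin\frac{\pi ji}{n}\,\frac{\sinh(\beta_jk)}{\sinh(\beta_jn)},\qquad\sinh\frac{\beta_j}2=\sin\frac{\pi j}{2n},\qquad1\le j<n,$$
and their rotations. Here $(i,k)$ are local node indices. The coefficients are at most $2\max_{\partial_Q}|w|$ in modulus. Since $\beta_j\ge j/n$, the $j$th mode is bounded by $e^{-j/6}$ on $2Q$.

Let $H_Q$ be the span, on $2Q$, of the affine functions and the modes with $j\le m$. Every harmonic $w$ satisfies
$$\min_{w_0\in H_Q}\ \max_{2Q}|w-w_0|\le\zeta^2\max_{\partial_Q}|w|.\tag{2.10}$$
Let $\Pi_Q$ be the orthogonal projector of grid functions on $Q$ onto $H_Q|_Q$. It is the identity when $Q$ is a single cell.

If $g$ is supported in $Q$, then
$$AG_Qg=g+d,\qquad\operatorname{supp}d\subset\partial_Q,\qquad\|d\|\lesssim h^{-1}\big(\|\Pi_Qg\|+\zeta^2\|g\|\big).\tag{2.11}$$
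To see this, take the harmonic function $w$ with boundary values $d$. Then $0=(G_Qg,Aw)=(g,w)+\|d\|^2$. Now use (2.10) and $|w|\le\max|d|\le\|d\|/h$.

Let $V_Q$ be the span of $H_Q$ and the functions $(G_Qg)|_{2Q}$, where $g\in H_{Q'}|_{Q'}$ is extended by zero and $Q'\in\mathcal W$ meets $3Q$. Its dimension is $O(m)$.

**Chains.** Choose a nonnegative partition of unity $\{\varphi_Q\}_{Q\in\mathcal W}$ such that $\varphi_Q$ vanishes outside $2Q$ and $|\nabla^j\varphi_Q|\lesssim\ell_Q^{-j}$ for $j\le2$. By (W1), normalized piecewise polynomial bumps will do. Choose similar partitions $\{\psi_Q\}$ for the dyadic squares of each fixed side.

A *chain* is a sequence $\pi=(Q_0,\dots,Q_k)$ of dyadic squares with the following properties:

- $Q_0\in\mathcal W$, and $k=0$ if $3Q_0$ meets $F$;
- $\ell_{Q_j}=\max\{h,\ell_{Q_{j-1}}/K\}<\ell_{Q_{j-1}}$ for $j\ge1$;
- the squares $2Q_0,\dots,2Q_k$ have a common node.

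We call such a common node a *node of $\pi$*. The chain is *complete* if $3Q_0$ meets $F$ or $Q_k$ is a single cell.

Put $\omega_\pi=\varphi_{Q_0}\psi_{Q_1}\cdots\psi_{Q_k}$. The sides decrease geometrically, so $|\nabla^j\omega_\pi|\lesssim\ell_{Q_k}^{-j}$ for $j\le2$. At every node, the weights of the complete chains sum to one, and those of the complete chains extending $\pi$ sum to $\omega_\pi$. Since $k\le k_0$, each node belongs to at most $K^C$ chains, and each square is the last member of at most $K^C$ chains.

**The lifting.** An element $z\in Z$ consists of:

- a function $c_Q\in V_Q$ for each $Q\in\mathcal W$;
- an affine function $a_\pi$ for each chain with $k\ge1$;
- a grid function $f_Q$ on each $Q\in\mathcal W$, required to vanish if $3Q$ meets $Y$;
- a grid function $e$ on $\mathbb T$.

Put $c=\sum_Q\varphi_Qc_Q$, and let $|a_\pi|^2=\ell_{Q_k}^{-2}a_\pi(x_\pi)^2+|\nabla a_\pi|^2$, where $x_\pi$ is the centre of $Q_k$. Define
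$$Rz=c+\sum_\pi\omega_\pi a_\pi+\sum_QG_Qf_Q+e,$$
$$|z|_0^2=\|c\|_B^2+\sum_\pi|a_\pi|^2+\sum_Q\big(\|c_Q\|^2+\|f_Q\|^2+\zeta^{-2}\|\Pi_Qf_Q\|^2\big)+\zeta^{-2}\|e\|^2.$$
For a complete chain $\pi$ and a node $x$ of $\pi$, put
$$t_{x\pi}(z)=c_{Q_0}(x)+\sum_{j=1}^ka_{(Q_0,\dots,Q_j)}(x).$$
For $x\in Y$, these forms, with weights $\omega_\pi(x)$, are the copies of $v(x)$. For $x\in F$, the form $Av(x)$ has the single copy $Ac(x)+f_Q(x)$, where $Q\in\mathcal W$ contains $x$.

**Lemma 2.5.** *With $|z|=K^C|z|_0$ for a suitable $C$, this construction is a $(\kappa,\eta)$-lifting with $\kappa\le K^C$ and $\eta\le N^C\zeta$.*

*Proof.* We first check (L1). The derivative bounds give $\|\omega_\pi a_\pi\|_B\lesssim|a_\pi|$. The overlap bound for chains then yields
$$\Big\|\sum_\pi\omega_\pi a_\pi\Big\|_B^2\le K^C\sum_\pi|a_\pi|^2.\tag{2.12}$$
Write $AG_Qf_Q=f_Q+d_Q$. By (2.11) and the definition of $|z|_0$,
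$$\sum_Q\|d_Q\|+\|e\|_B\le N^C\zeta|z|_0.\tag{2.13}$$
Also $\|G_Qf_Q\|\lesssim\|f_Q\|$, and the squares $3Q$ have bounded overlap. Hence $\|Rz\|_B\le K^C|z|_0$.

The summation properties of the weights give, at every node,
$$\sum_{\pi\text{ complete}}\omega_\pi(x)t_{x\pi}(z)=c(x)+\sum_\pi\omega_\pi(x)a_\pi(x).\tag{2.14}$$
On $Y$ all the functions $G_Qf_Q$ vanish, so (2.14) differs from $Rz(x)$ only by $e(x)$. On $F$ all the functions $A(\omega_\pi a_\pi)$ vanish, so $ARz(x)$ differs from its copy by $\sum_Qd_Q(x)+Ae(x)$. Both differences are at most $N^C\zeta|z|_0$ in modulus by (2.13). This proves (L1).

To prove (L2), let $\|v\|_B=1$. For $3Q\cap Y=\emptyset$, take $f_Q=(I-\Pi_Q)(Av|_Q)$. Put
$$v_0=v-\sum_QG_Qf_Q.$$
Then $\Pi_Qf_Q=0$ and $\sum_Q\|f_Q\|^2\le1$. By (2.11), $\sum_Q\|d_Q\|\le N^C\zeta^2$ and $\|v_0\|_B\lesssim1$. Moreover, $v_0=v$ on $Y$.

Suppose $3Q$ meets $F$. By (W2),
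$$Av_0=\sum_{Q'}\Pi_{Q'}(Av|_{Q'})-\sum_{Q'}d_{Q'}\qquad\text{on }3Q.$$
The function $v_0-G_QAv_0$ is harmonic and has the boundary values of $v_0$. By (2.10) and the definition of $V_Q$, we can therefore choose $c_Q\in V_Q$ with
$$|v_0-c_Q|\le N^C\zeta^2\qquad\text{on }2Q.$$

For every dyadic square $Q$, the Bramble–Hilbert lemma and the embedding $H^2\subset C^0$ give an affine function $p_Q$, equal to $v_0$ at the centre of $Q$, such that
$$\sup_{4Q}|v_0-p_Q|\lesssim\ell_Q\|\nabla^2v_0\|_{L^2(4Q)}.$$
For the remaining $Q\in\mathcal W$, take $c_Q=p_Q$. For chains, take $a_\pi=p_{Q_k}-p_{Q_{k-1}}$. Since $2Q_k\subset4Q_{k-1}$,
$$|a_\pi|\lesssim K\|\nabla^2v_0\|_{L^2(4Q_{k-1})}+\|\nabla^2v_0\|_{L^2(4Q_k)}.$$
Each square occurs as $Q_k$ or $Q_{k-1}$ in at most $K^C$ chains, and there are $O(\log N)$ side lengths. Therefore
$$\sum_\pi|a_\pi|^2+\sum_Q\|c_Q\|^2\le K^C.$$

If a complete chain has $3Q_0\cap F=\emptyset$, its only node $x$ is the centre of $Q_k$, and telescoping gives $t_{x\pi}(z)=v_0(x)$. For the other complete chains, this equality holds to within $N^C\zeta^2$. This is the required estimate for the state copies.

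Define $e=v_0-c-\sum_\pi\omega_\pi a_\pi$, so that $Rz=v$. By (2.14), $\max|e|\le N^C\zeta^2$, and hence $\zeta^{-1}\|e\|\le1$. The definition of $e$ and (2.12) give $\|c\|_B\le K^C$. Thus $|z|_0\le K^C$. Each control form has only one copy, so its estimate follows from (L1) and $K\le N$. □

### 2.6. Computational cost

Use orthonormal coordinates for $c_Q$, the three coordinates appearing in $|a_\pi|$, and nodal values for $f_Q$ and $e$. Up to a constant, $\mathcal M(u;\cdot)$ then has the form required in Lemma 1.1. Its linear forms are:

- the individual coordinates;
- the values $c(x)$ and $Ac(x)$;
- the scalar products of $f_Q$ with an orthonormal basis of $H_Q|_Q$;
- the copies.

**Lemma 2.6.** *The auxiliary problem, together with a tree decomposition having at most $NK^C$ bags of size at most $mK^C$, can be constructed in $N(mK)^C$ operations. The same bound holds for applying $R$.*

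*Proof.* The *block* of $Q\in\mathcal W$ consists of the coordinates of $c_Q$ and the scalar products of $f_Q$ listed above. It has $O(m)$ members. A form that is a single coordinate will accompany that coordinate in every bag.

Cut the torus along a horizontal and a vertical circle. Then repeatedly cut each rectangle across the middle third of its longer side, stopping when it contains no square $3Q$.

Suppose the longer side of a rectangle is $\rho$. Covering the rectangle by a bounded number of dyadic squares and applying Lemma 2.4, we find that the squares with $3Q$ inside it satisfy $\sum\ell_Q\le K^C\rho$. A uniformly chosen cut meets a given $3Q$ with probability at most $9\ell_Q/\rho$. So some cut meets at most $K^C$ of them, and it can be found by sorting. The two initial circles are chosen in the same way. The tree of cuts has depth $O(\log N)$.

Assign $Q$ to the first cut that meets $3Q$. The bag of a cut contains the blocks assigned to that cut and to its ancestors. All squares whose triples contain a given node $x$ are assigned along one branch, so their blocks lie in a common bag.

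Attach to that bag a leaf containing these blocks, the coordinates $f_Q(x)$ and $e(x)$, and the forms $c(x)$ and $Ac(x)$. Put into this leaf also the control copy at $x$ and the state copies at $x$ that come from chains with $k=0$.

Finally, attach the tree of chains starting at $Q$ to a bag containing the block of $Q$. The bag of a chain contains that block, the coordinates of $a_{\pi'}$ for all its initial segments $\pi'$, and its state copy if $k\ge1$ and it has one.

Every incidence is now covered, and the bags containing any vertex are connected. The number and sizes of the bags are as claimed.

Each application of $G_Q$ costs $O((\ell_Q/h)^2\log N)$ operations by the fast sine transform. Constructing the local bases requires $O(m)$ such solves per square, followed by orthogonalization. Applying $R$ or its adjoint requires one solve per square and sums over local bases and chains. The adjoint gives the linear term of $\mathcal M$. Since $\sum_Q(\ell_Q/h)^2=4N$, the cost estimate follows. □

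**Theorem 2.2.** *Let $A$ be the five-point Dirichlet Laplacian on the unit square, with $h$ a negative power of two and $N=h^{-2}$. Let $r>0$, $f_d>0$ and $y_d$ be arbitrary, and put $\Lambda=2+r+r^{-1}+\|y_d\|/f_d$. For every $\delta\in(0,1/2]$, a randomized algorithm computes a pair $(y^\delta,f^\delta)$ satisfying all constraints of (2.2) and*
$$\max|f^\delta-f|\le\delta f_d,\qquad\max|y^\delta-y|\le\delta f_d.$$
*Its expected number of arithmetic operations is at most*
$$\Lambda^C\,N\,2^{C\sqrt{\log_2N}}\,\big(\log(2/\delta)\big)^C,$$
*where $C$ is an absolute constant.*

*Proof.* Normalize $f_d=1$. Take the least $K$ satisfying (2.7) on the given mesh, and keep it on all coarser meshes. Condition (2.7) remains valid there because $\|P^*\|\le1$. We first compute $v$ with $\|v-y\|_B\le h\delta/4$.

If $h\ge1/K$, take $Y=F=\mathbb T$ in (2.9). The last paragraph of the proof of Lemma 2.3 shows that $y$ is the minimizer. Lemma 1.1 with a single bag gives $v$ in $(K\log(2/\delta))^C$ expected operations.

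If $h<1/K$, solve recursively on the mesh of step $2h$, with target $P^*y_d$ and accuracy $h$. Apply $P$ to the computed control and call the result $\tilde f$. Lemma 2.2 gives (2.8). Compute $\tilde y$, $Y$, $F$ and $\mathcal W$, at a cost of at most $NK^C$. By Lemma 2.3, $y$ minimizes (2.9).

Apply method (1.3) from $u^0=0$, using the lifting of Lemma 2.5 and $\varepsilon=\zeta=(\delta/N)^{C_3}$ for a sufficiently large absolute constant $C_3$. We have
$$s\ge K^{-C},\qquad\Gamma\le N^C,\qquad\Phi(0)\le2\Lambda^2.$$
By Theorem 1.1, after $K^C\log(2/\delta)$ steps the error in $\Phi$ is at most $\alpha(h\delta/4)^2/2$. Strong convexity gives the required $v$.

The same theorem gives $\Phi(u^k)\le\Phi(0)+1$ at every step, so $\|u^k\|_B\le N^C$. The minimizer $z$ of the auxiliary problem satisfies $\mathcal M(u^k;z)\le\mathcal M(u^k;0)$. Since the $g_i$ are nonnegative, this implies $|z|\le N^C$. Thus Lemma 1.1 applies with $T\le(N/\delta)^C$. By Lemma 2.6, each step costs $N(K\log(2/\delta))^C$ expected operations.

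It remains to make the result admissible. Replace $v$ by its odd part, which does not increase the error, and restrict it to $\Omega$. With $\gamma=\delta/4$, we have $\max|Av-f|\le\gamma$. Put
$$y^\delta=\frac{v+\gamma A^{-1}\mathbf 1}{1+2\gamma},\qquad f^\delta=Ay^\delta=\frac{Av+\gamma\mathbf 1}{1+2\gamma}.$$
Then $|f^\delta|\le1$ and $|f^\delta-f|\le4\gamma=\delta$. The maximum principle gives $v+\gamma A^{-1}\mathbf 1\ge y\ge0$ and $|y^\delta-y|\le\delta A^{-1}\mathbf 1\le\delta/8$.

The numbers of nodes on the coarser meshes decrease geometrically, and the accuracies requested there cost only further powers of $\log N$. The total cost is therefore $N(K\log(2/\delta))^C$. Substituting (2.7) proves the theorem. □

## Conclusions

The results strengthen the convergence theorem of [1] for the unregularized problem in two ways.

- Under (2.1), with control in the whole domain, the Uzawa controls converge at the mesh-independent rate $k^{-1/4}$ for every step size allowed in [1].
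- For the Dirichlet Laplacian on a uniform dyadic mesh of the square and bounded $\Lambda$, the problem with both constraints can be solved in almost linear expected time, with polylogarithmic dependence on the accuracy. This includes accuracies far below the discretization error. The exponent of $N$ is optimal, since the output has order $N$ entries.

Theorem 2.2 requires no strict complementarity, no regularity of the free boundaries and no separation of the active sets. Its class of operators is narrower than that of [1]: variable coefficients, unstructured meshes, and boundary or subdomain controls are not covered. The proof also uses the planar setting and the constant bounds. The constants are large, and no claim is made about practical running time.
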